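\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{problem}{Problem}
\newtheorem*{question}{Question}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\calC}{\mathcal C}
\newcommand{\wh}{\widehat}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title[Phase retrieval from at most three frequencies]{Phase retrieval in LCA groups from arbitrary positions and at most three frequencies}
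\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Phase retrieval, LCA groups, short-time Fourier transform, completeness of translates.}

\begin{abstract}
On every non-compact second countable LCA group $G$ we construct a window and a finite set of frequencies $\Gamma$ with the following property. For \emph{every} infinite uniformly discrete $\Lambda\subseteq G$, the modulus of the short-time Fourier transform on $\Lambda\times\Gamma$ determines each compactly supported $L^2$ function up to a global phase. We compute the least possible size of $\Gamma$: it is one, two or three, according to the identity component of $G$. On $\R^d$ a single Schwartz window works with any two frequencies, while one frequency suffices for some square integrable window only when $d=1$.
\end{abstract}

\maketitle

\section{Introduction}

A spectrogram records the size of the time-frequency coefficients of a signal and discards their phases. Which samples of it still identify the signal is a basic question in ptychography and audio processing. On a locally compact abelian (LCA) group $G$, these coefficients are given by the short-time Fourier transform (STFT)
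\[
V_gf(x,\xi)=\int_G f(t)\,\overline{g(t-x)}\,\overline{\xi(t)}\,dt,\qquad (x,\xi)\in G\times\wh G .
\]
In this paper the window $g$ is continuous and $f$ lies in the space $L^2_c(G)$ of square integrable functions with compact support. We write $f\sim h$ if $f$ and $h$ differ by a unimodular constant.

Lattice samples of $|V_gf|$ cannot determine all of $L^2(\R)$ \cite{GL}, although certain specially constructed uniformly discrete sets do \cite{DGLT}. For compactly supported signals, Grohs, Liehr and Shafkulovska \cite{GLS} obtain uniqueness on $\Lambda\times\Gamma\subseteq\R^{2d}$ when certain systems of translates along $\Lambda$ are complete and $\Gamma$ is a uniqueness set for a Paley--Wiener space. With a Gaussian window $\Lambda$ may be any lattice. On the line it may be any set with $\sum_{\lambda\neq0}1/|\lambda|=\infty$, a condition which is also necessary for the completeness of Gaussian translates \cite{Zalik,Liehr}. Accomazzo, Carando, Nores, Paternostro and Velazquez \cite{ACNPV} carried this method to LCA groups. For a class of groups and of compact sets $K$, they produce a random window and a uniformly discrete set $\Lambda\times\Gamma$ that do phase retrieval in $L^2(K)$.

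In these results the positions $\Lambda$ must be rich enough for the window, or are chosen together with it. We ask whether one can dispense with all such conditions.

\begin{problem}
Call a pair $(g,\Gamma)$, with $g\in\calC(G)$ and $\Gamma\subseteq\wh G$, \emph{universal} if for every infinite uniformly discrete $\Lambda\subseteq G$ and all $f,h\in L^2_c(G)$,
\[
|V_gf|=|V_gh|\ \text{ on }\Lambda\times\Gamma\quad\Longrightarrow\quad f\sim h .
\]
Which groups have a universal pair, and how small can $\Gamma$ be?
\end{problem}

Thus $\Lambda$ may be arbitrarily lacunary, and in $\R^d$ it may lie on a line or on any other unbounded curve.

Throughout, $G$ is non-compact and second countable. The structure theorem \cite[Theorem 4.2.1]{DE} lets us write $G=\R^d\times G_0$, where $G_0$ has a compact open subgroup $H$. Let $r\in\{0,1,\dots,\infty\}$ be the dimension of $H$, that is, the torsion-free rank of $\wh H$. It does not depend on the choice of $H$, and $r=0$ exactly when $G_0$ is totally disconnected. Put
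\[
\nu(G)=\begin{cases}
1&\text{if } r=0,\\
3&\text{if } d=0\text{ and } r\ge2,\\
2&\text{otherwise.}
\end{cases}
\]

\begin{thmA}
There is a universal pair $(g,\Gamma)$ on $G$ with $\#\Gamma=\nu(G)$. Moreover:
\begin{enumerate}
\item if $d=0$, or if $d=1$ and $G_0$ is compact, its window can be taken in $L^1(G)\cap\calC_0(G)$;
\item every $G$ has a universal pair with $g\in L^1(G)\cap\calC_0(G)$ and $\#\Gamma\le3$;
\item on $\R^d$ there is a Schwartz function $g$ such that $(g,\Gamma)$ is universal for every two-point set $\Gamma$.
\end{enumerate}
\end{thmA}

\begin{thmB}
No universal pair has fewer than $\nu(G)$ frequencies. If $G\simeq\R\times G'$ with $G'$ non-compact, no universal pair has one frequency and a window in $L^2(G)$.
\end{thmB}

For example, $\nu=1$ for $\R^d$, $\Z^d$, $\mathbb Q_p$, $\mathbb F_p((t))$ and the adeles, whereas $\nu(\Z\times\T)=\nu(\R\times\T^2)=2$ and $\nu(\Z\times\T^2)=3$. Theorem A gives the conclusion of \cite[Theorem A]{ACNPV} on all non-compact second countable groups, with a window independent of both $K$ and $\Lambda$. It concerns uniqueness only, and we make no claim about stability.

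Our windows are deterministic. Near a distant point they resemble a series of exponentials whose parameters have very different sizes, and these parameters drift slowly as the point goes to infinity. The difference of two spectrograms then has an asymptotic expansion, and the task is to keep its leading term away from zero at \emph{every} distant point.

The use of separated scales goes back to Klee's construction of sequences all of whose subsequences are complete \cite{Klee}. Expanding the window in characters of $H$ on each coset, as we do in Proposition \ref{prop:small}, is an idea from \cite{ACNPV}. The obstructions in Theorem B are topological, in the spirit of Mairhuber's theorem on Haar systems \cite{Mai}.

Section \ref{sec:prel} fixes notation. Section \ref{sec:tools} explains how to glue a family of model functions into one window and how to estimate leading terms. Section \ref{sec:A} supplies the models and proves Theorem A. Section \ref{sec:B} proves Theorem B.

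\section{Preliminaries}\label{sec:prel}

Points of $G$ are written $x=(u,y)$, and $\bar y$ is the class of $y$ in the countable group $D=G_0/H$. The Haar measure of $G_0$ gives mass one to $H$. We set $T_xg=g(\cdot-x)$, and $e_z(u)=e^{iz\cdot u}$ for $z\in\C^d$. The dual of $\R^d$ is identified with $\R^d$ through $z\mapsto e_z$. Characters are regarded as functions, so $j\xi\in\wh G$ is the function $\xi^j$.

Every character of $H$ extends to $G$. If $\eta_1,\dots,\eta_k\in\wh H$ are independent over $\Z$, then $(\eta_1,\dots,\eta_k)$ maps $H$ onto $\T^k$. If $\xi\in\wh G$ and $\xi|_H$ has infinite order, then the level sets of $\xi$ are null and $k\xi\to\infty$ in $\wh G$ as $|k|\to\infty$.

A set is \emph{uniformly discrete} if, for some neighbourhood $U$ of $0$, it meets each translate of $U$ at most once. A subset of $G$ contains an infinite uniformly discrete set exactly when it is not relatively compact. Hence $(g,\Gamma)$ is universal if and only if
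\[
Z(f,h)=\{x\in G:\ |V_gf(x,\xi)|=|V_gh(x,\xi)|\text{ for all }\xi\in\Gamma\}
\]
is relatively compact whenever $f\not\sim h$. Modulating the signals shows that this property is unchanged when $\Gamma$ is translated.

Given $f,h\in L^2_c(G)$, we let $K$ be a compact set containing their supports. For $\phi,\psi\in\calC(G)$ we put
\[
B(\phi,\psi)=\langle\phi,f\rangle\overline{\langle\psi,f\rangle}-\langle\phi,h\rangle\overline{\langle\psi,h\rangle},\qquad q(\phi)=B(\phi,\phi).
\]
The form $B$ is bounded for the supremum norm on $K$, and
\begin{gather}
|V_gf(x,\xi)|^2-|V_gh(x,\xi)|^2=q(\xi\,T_xg),\label{eq:q}\\
q(\phi)=\re\big(\langle\phi,f+h\rangle\overline{\langle\phi,f-h\rangle}\big).\label{eq:pol}
\end{gather}
We will use two elementary facts.
\begin{itemize}
\item[(B1)] If $B$ vanishes on all pairs from a family that is total in $L^2(K)$, then $f\sim h$.
\item[(B2)] If $q$ vanishes on a linear space, or on a family $(\phi_z)$ depending holomorphically on $z\in\C^n$, then $B$ vanishes on all pairs from it.
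\end{itemize}
In (B1), the operators $f\otimes f$ and $h\otimes h$ coincide. For (B2), note that $B(\phi_z,\phi_{z'})$ is holomorphic in $z$ and antiholomorphic in $z'$, so it is determined by its values on the diagonal.

Finally, for $s\ge2$ and $a\ge1$ we use the small parameters
\[
p_a=\exp(-s^a),\qquad \delta=\exp(-e^s).
\]
For fixed $C$ and $a$ we have $\delta=o(\exp(-Cs^a))$ as $s\to\infty$. Also $p_a+|\partial_sp_a|=O(2^{-a})$ and $\delta^n+|\partial_s\delta^n|=O(2^{-n})$, uniformly in $s$. Implied constants below may depend on $f$ and $h$, but never on $x$ or $s$.

\section{Main tools: slowly varying windows and leading terms}\label{sec:tools}

\subsection{From models to windows}

\begin{definition}
A \emph{model} is a family of functions $\gamma_s(x)=e^{v(s)\cdot u}\psi_s(x)$, $s\ge2$, where $v:[2,\infty)\to\R^d$ is bounded and Lipschitz, $\psi_s\in\calC(G)$, and
\[
|\psi_s(x)|\le C,\qquad |\psi_s(x)-\psi_{s'}(x)|\le C(1+|u|)\,|s-s'| .
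\]
Its normalized translates are $\gamma_s^x(t)=e^{-v(s)\cdot u}\gamma_s(x+t)$, where $x=(u,y)$. The model \emph{separates on} a finite set $\Gamma\subseteq\wh G$ if for all $f\not\sim h$ in $L^2_c(G)$ there are $\kappa$ and $s_0$ such that
\[
\max_{\xi\in\Gamma}|q(\xi\gamma_s^x)|\ge\delta^\kappa\qquad\text{for all }x\in G,\ s\ge s_0 .
\]
\end{definition}

Choose a sequence $k_1,k_2,\dots$ generating $D$, and let $|k|$ be the minimum of $\sum_i2^i|n_i|$ over all representations $k=\sum_i n_ik_i$. This length is symmetric and subadditive, and for $R\ge1$ at most $(2R+1)^{\log_2R}$ elements have length at most $R$. Set
\[
\varrho(x)=L+\sqrt{1+|u|^2}+|\bar y|,\qquad s(x)=\log\log\log\log\varrho(x),
\]
with $L$ so large that $s(x)\ge2$. Then $\varrho$ is continuous and tends to infinity, and $e^{-\sqrt\varrho}\in L^1(G)$. The \emph{window of the model} is the continuous function
\begin{equation}\label{eq:g}
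g(x)=e^{-\sqrt{\varrho(x)}}\,\gamma_{s(x)}(x).
\end{equation}
It belongs to $L^1(G)\cap\calC_0(G)$ when $v=0$.

\begin{proposition}\label{prop:glue}
Let $g$ be the window of a model. There are numbers $A(x)>0$ such that, uniformly on each compact set $K$,
\begin{equation}\label{eq:glue}
T_{-x}g=A(x)\big(\gamma_s^x+O(e^{-1/\delta})\big)\qquad\text{as }x\to\infty,\quad s=s(x).
\end{equation}
If the model separates on $\Gamma$, then $(g,\Gamma)$ is universal.
\end{proposition}

\begin{proof}
Write $\varrho=\varrho(x)$ and $A(x)=\exp(-\sqrt\varrho+v(s)\cdot u)$. For $t\in K$ we have $\varrho(x+t)=\varrho+O(1)$. Therefore
\[
\sqrt{\varrho(x+t)}=\sqrt\varrho+O(\varrho^{-1/2}),\qquad s(x+t)=s+O\big(1/(\varrho\log\varrho)\big).
\]
Since $|u|\le\varrho$, the Lipschitz conditions on the model give
\[
g(x+t)=A(x)\big(\gamma_s^x(t)+O(1/\log\varrho)\big).
\]
This is \eqref{eq:glue}, because $\delta=1/\log\log\varrho$.

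The functions $\gamma_s^x$ are uniformly bounded on $K$, so
\[
q(\xi\,T_{-x}g)=A(x)^2\big(q(\xi\gamma_s^x)+O(e^{-1/\delta})\big).
\]
The error is smaller than any power of $\delta$. If the model separates on $\Gamma$ and $f\not\sim h$, it follows from \eqref{eq:q} that $Z(f,h)$ is relatively compact.
\end{proof}

The linear counterpart of our problem already follows.

\begin{corollary}
There is $g\in L^1(G)\cap\calC_0(G)$ such that $\{T_xg\}_{x\in\Lambda}$ is complete in $\calC(K)$ for every compact $K$ and every infinite uniformly discrete $\Lambda$.
\end{corollary}

\begin{proof}
Use the model $\gamma_s=\sum_{l\ge1}\delta^l\beta_l$, with $(\beta_l)$ dense in $\wh G$. If $\mu\ne0$ is a measure on $K$, there is a first $l$ with $\int\beta_l\,d\mu\ne0$. Then $|\int\gamma_s^x\,d\mu|\ge c\,\delta^l$ for all $x$ and large $s$. By \eqref{eq:glue}, $\int T_xg\,d\mu\neq0$ for $x$ outside a compact set. The Hahn--Banach theorem concludes the proof.
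\end{proof}

In this argument a translation only multiplies the leading term by a phase. Without phases the leading term is real, and a translation can make it vanish. The next lemmas deal with this difficulty.

\subsection{Estimates for leading terms}

\begin{lemma}\label{lem:lex}
Let $P\not\equiv0$ be real-analytic on $\R^n$ and let $\sigma>0$. There are $C$ and $s_0$ such that
\[
|P(p_{a_1},\dots,p_{a_n})|\ge\exp\big(-Cs^{\max_i a_i}\big)
\]
whenever $s\ge s_0$, $a_i\ge1$ and $|a_i-a_{i'}|\ge\sigma$ for $i\ne i'$.
\end{lemma}

\begin{proof}
There are finitely many orderings, so assume $a_1<\dots<a_n$. Near the origin,
\[
P(t)=t_n^k\big(P_0(t_1,\dots,t_{n-1})+O(t_n)\big),\qquad P_0\not\equiv0 .
\]
If $n=1$, then $P_0$ is a non-zero constant and we are done. Otherwise, by induction, $|P_0|\ge\exp(-C's^{a_n-\sigma})$ at the point in question. For large $s$ this exceeds $e^{s/2}p_{a_n}$, so the error term is negligible.
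\end{proof}

\begin{lemma}\label{lem:block}
Let $f\not\sim h$, and let $W_1,W_2,\dots$ be linear subspaces of $\calC(G)$ whose union is total in $L^2(K)$. After multiplying $h$ by a unimodular constant, there are $l\le l'$ and $\kappa$ such that
\[
q\Big(\sum_{k\ge1}\delta^{2^k}\phi_k\Big)=\delta^{\kappa}\Big(\re\big(\langle\phi_l,f+h\rangle\overline{\langle\phi_{l'},f-h\rangle}\big)+O(\delta)\Big)
\]
for $\phi_k\in W_k$ uniformly bounded on $K$. The real part on the right is non-zero for some choice of the $\phi_k$.
\end{lemma}

\begin{proof}
Give the unordered pair $\{k,k'\}$, possibly with $k=k'$, the weight $2^k+2^{k'}$. Distinct pairs have distinct weights. By (B1) there is a pair $l\le l'$ of least weight $\kappa$ such that $B\not\equiv0$ on $W_l\times W_{l'}$. When we expand $q$, the pairs of larger weight contribute $O(\delta^{\kappa+1})$. If $l=l'$, we conclude by \eqref{eq:pol} and (B2).

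If $l<l'$, then $q$ vanishes on $W_l$, so the functionals $\langle\cdot,f\rangle$ and $\langle\cdot,h\rangle$ have equal moduli there. After rotating $h$ they coincide on $W_l$. Then
\[
2B(\phi_l,\phi_{l'})=\langle\phi_l,f+h\rangle\overline{\langle\phi_{l'},f-h\rangle},
\]
and the coefficient of $\delta^\kappa$ is the real part of this non-zero form.
\end{proof}

The last lemma says that $m\le3$ consecutive frequencies can overcome a set of phases of dimension $m-1$. We use the following standard facts \cite{BCR}. Images of semialgebraic sets under semialgebraic maps are semialgebraic, of no larger dimension. A semialgebraic family of sets of dimension at most $k$, over a base of dimension $k'$, has total dimension at most $k+k'$. A semialgebraic subset of $\R^n$ of dimension less than $n$ lies in the zero set of a non-zero polynomial.

\begin{lemma}\label{lem:alg}
Let $I$ be countable, let $\mathcal V\subseteq\C^I$ be a linear space, and let $N:\mathcal V\to\mathcal V$ be a linear map without eigenvalues. For $a\in\mathcal V$ and finitely supported $c\in\C^I$ write $a(c)=\sum_i a_ic_i$. Fix $a,b\in\mathcal V$, set
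\[
Q_j(c)=\re\big((N^ja)(c)\,\overline{(N^jb)(c)}\big),
\]
and suppose that $Q_0\not\equiv0$. Let $m\in\{2,3\}$. Then for every sufficiently large finite $F\subseteq I$ and every compact semialgebraic $\Theta\subseteq\T^F$ with $\dim\Theta<m$, there is a non-zero real polynomial $P$ on $\C^F$ such that
\[
\max_{0\le j<m}|Q_j(\theta c)|\ge|P(c)|\qquad(\theta\in\Theta,\ c\in\C^F,\ \|c\|_\infty\le1).
\]
Here $\theta c$ is the coordinatewise product.
\end{lemma}

\begin{proof}
Every non-zero polynomial in $N$ is injective, being a product of injective linear factors. Take $F$ so large that restriction to $F$ is injective on $\spn\{N^ja,N^jb:j\le2\}$. We first show that
\[
Y=\{c\in\C^F:Q_0(c)=\dots=Q_{m-1}(c)=0\}
\]
has real codimension at least $m$. If $a$ and $b$ are linearly dependent, then $Q_j$ is a non-zero multiple of $|N^ja|^2$ and the codimension is $2m$. Assume they are independent, so that each Hermitian form $Q_j$ has rank two. For $\lambda\in\R^m\setminus\{0\}$ put $Q_\lambda=\sum_j\lambda_jQ_j$ and $\lambda(z)=\sum_j\lambda_jz^j$.

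\emph{Every $Q_\lambda$ has rank at least two.} This is clear if $\lambda(z)$ is a monomial, so suppose it has a root $\zeta\ne0$. Let $z$ act on $\mathcal V$ as $N$. The $\C[z]$-module generated by $a$ and $b$ is torsion-free, hence free. We may thus view $a$ and $b$ as columns of polynomials. In the monomial basis, the matrix of $2Q_\lambda$ has the non-zero generating function
\[
\lambda(z\bar w)\big(a(z)b(w)^*+b(z)a(w)^*\big).
\]
If the rank were one, this would equal $\pm p(z)p(w)^*$ for a non-zero column of polynomials $p$. But it vanishes whenever $z\bar w=\zeta$, while $p$ has finitely many zeros.

\emph{If $m=3$, some $Q_\lambda$ has rank four.} Let $E=\spn\{a,b\}$. If $E\cap NE=\{0\}$, take $Q_0+Q_1$. Otherwise $E=\spn\{e,Ne\}$ for some $e$. Then $E\cap N^2E=\{0\}$, and we take $Q_0+Q_2$. Consequently, the unit vectors $\lambda\in\R^3$ for which $Q_\lambda$ has rank two form a proper algebraic subset of the sphere, of dimension at most one.

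Where the differentials of the $Q_j$ are independent, $Y$ is a manifold of codimension $m$. Every other point of $Y$ lies in the kernel of some $Q_\lambda$ with $|\lambda|=1$, and the real codimension of this kernel is twice the rank. The union of the kernels therefore has codimension at least $4-1$ if $m=2$, and at least $\min\{4-1,6-2\}$ if $m=3$. This proves the claim about $Y$.

The function $\mu(c)=\min_{\theta\in\Theta}\max_j|Q_j(\theta c)|$ is continuous and semialgebraic. Its zero set $\Theta^{-1}Y$ has positive codimension, so $\mu>0$ on a dense set. The graph of $\mu$ satisfies a non-trivial polynomial equation $\sum_kP_k(c)\mu(c)^k=0$. Dividing by a power of $\mu$ on that dense set and using continuity, we may assume $P_0\neq0$. Then $|P_0|\le C\mu$ for $\|c\|_\infty\le1$, and we take $P=P_0/C$.
\end{proof}

\section{Proof of Theorem A}\label{sec:A}

We construct four separating models. In each case the boundedness and Lipschitz conditions follow from the estimates at the end of Section \ref{sec:prel}.

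\subsection*{Compact open subgroups of dimension at most one}

Here we need to assign different scales to nearby cosets of $H$, uniformly over the group.

\begin{lemma}\label{lem:colour}
There is $\alpha:D\to[0,2/3]$ such that $\inf_{k\in D}|\alpha(k+k')-\alpha(k)|>0$ for every $k'\ne0$.
\end{lemma}

\begin{proof}
List the non-zero elements of $D$ as $k'_1,k'_2,\dots$. Paths and cycles are $3$-colourable, so there are maps $\alpha_i:D\to\{0,1,2\}$ with $\alpha_i(k+k_i')\ne\alpha_i(k)$ for all $k$. Put $\alpha=\sum_i4^{-i}\alpha_i$. Looking at the first digit that differs gives $|\alpha(k+k_i')-\alpha(k)|\ge4^{-i}/3$.
\end{proof}

\begin{proposition}\label{prop:small}
If $r=0$, some model separates on $\{0\}$. If $d=0$, $r=1$ and $\xi\in\wh G$ has infinite order on $H$, some model separates on $\{0,\xi\}$.
\end{proposition}

\begin{proof}
List $\wh H$ as a finite or infinite sequence $\eta_1,\eta_2,\dots$. Choose integers $M_n\ge1$ and $M_n'$ with $\eta_n^{M_n}=\xi^{M_n'}$ on $H$, taking $\xi$ trivial and $M'_n=0$ if $r=0$. By choosing a root at one point of each coset, we obtain continuous functions $\varepsilon_n:G_0\to\T$ with
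\[
\varepsilon_n(y+t)=\varepsilon_n(y)\eta_n(t)\quad(t\in H),\qquad \varepsilon_n^{M_n}=\xi^{M_n'} .
\]
Let $\varepsilon_{n,k}$ equal $\varepsilon_n$ on the coset $k\in D$ and vanish elsewhere. These functions form an orthonormal basis of $L^2(G_0)$.

Let the $2d$ coordinates of $v,w\in\R^d$ be $p_a$, for $2d$ distinct fixed exponents $a\in[1,3/2]$. Define
\[
\gamma_s(u,y)=e_{w-iv}(u)\sum_nc_n(\bar y)\varepsilon_n(y),\qquad c_n(k)=p_{2n+\alpha(k)}+i\,p_{2n+1+\alpha(k)} .
\]
Fix $f\not\sim h$, and let $D'\subseteq D$ be the finite image of $K$. Let $I$ be the set of indices $(n,k)$ with $k\in D'$, and let $F\subseteq I$ be the part where $n\le J$, for a large $J$.

For $x=(u,y)$, the quotient $\varepsilon_n(\cdot+y)/\varepsilon_n$ takes a constant value $\theta_{n,k}$ on the coset $k$, and $\theta_{n,k}^{M_n}=\xi(y)^{M_n'}$. So $\theta=(\theta_{n,k})_{F}$ lies in the compact semialgebraic set
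\[
\Theta=\{\theta\in\T^F:\ \text{for some }\zeta\in\T,\ \theta_{n,k}^{M_n}=\zeta^{M_n'}\text{ for all }(n,k)\in F\}.
\]
This set is finite if $r=0$ and has dimension at most one if $r=1$. Put $c_{n,k}=c_n(k+\bar y)$. On $K$ we have
\begin{equation}\label{eq:trunc}
\gamma_s^x=e_w(u)\;e_{w-iv}\sum_{(n,k)\in F}\theta_{n,k}\,c_{n,k}\,\varepsilon_{n,k}+O(p_{2J+2}),
\end{equation}
where $e_w(u)$ is a unimodular constant. By Lemma \ref{lem:colour}, the exponents of the real coordinates of $v$, $w$ and $c=(c_{n,k})_F$ are separated by some $\sigma>0$ independent of $x$. They are at most $2J+5/3$.

Suppose $r=0$. By (B1) and (B2), the real-analytic function
\[
P(z,c)=q\Big(e_z\sum_Fc_{n,k}\varepsilon_{n,k}\Big),\qquad (z,c)\in\C^d\times\C^F,
\]
is not identically zero if $J$ is large. We apply Lemma \ref{lem:lex} to the finitely many functions $P(z,\theta c)$, $\theta\in\Theta$.

Suppose instead that $d=0$ and $r=1$. We may take $K$ to be the union of the cosets in $D'$, and identify $\mathcal V=L^2(K)$ with $\ell^2(I)$ through $\phi\mapsto(\int\phi\,\varepsilon_{n,k})$. Let $N$ be multiplication by $\xi$, which has no eigenvalues, and let $a=\overline{f+h}$ and $b=\overline{f-h}$. Then $Q_j(c)=q(\xi^j\sum c_{n,k}\varepsilon_{n,k})$, and $Q_0\not\equiv0$ by (B1) and (B2). We apply Lemma \ref{lem:alg} with $m=2$, and then Lemma \ref{lem:lex} to the resulting polynomial.

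In both cases \eqref{eq:trunc} yields, for all $x$ and all large $s$,
\[
\max_{0\le j\le r}|q(\xi^j\gamma_s^x)|\ge\exp(-Cs^{2J+5/3})-O\big(\exp(-s^{2J+2})\big)\ge\delta.\qedhere
\]
\end{proof}

\subsection*{Three frequencies}

\begin{proposition}\label{prop:three}
Let $\xi\in\wh G$ satisfy $k\xi\to\infty$ as $|k|\to\infty$. Then some model with $v=0$ separates on $\{0,\xi,2\xi\}$.
\end{proposition}

\begin{proof}
Take a dense sequence $(\beta_l)_{l\ge1}$ in $\wh G$ and an injection $n:\N\times\Z\to\N$, where $\N=\{1,2,\dots\}$. Define
\[
\gamma_s=\sum_{l\ge1}\delta^{2^l}\beta_l\sum_{k\in\Z}c_{l,k}\,\xi^k,\qquad c_{l,k}=p_{2n(l,k)}+i\,p_{2n(l,k)+1}.
\]
Fix $f\not\sim h$. Let $W_l$ consist of the series $\beta_l\sum_kc_k\xi^k$ with summable coefficients. These spaces are invariant under translations and under multiplication by $\xi$. Let $l,l',\kappa$ be given by Lemma \ref{lem:block}.

On $I=\{l,l'\}\times\Z$ define sequences $a$ and $b$ by
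\[
a_{l,k}=\langle\beta_l\xi^k,f+h\rangle,\qquad b_{l',k}=\langle\beta_{l'}\xi^k,f-h\rangle,
\]
any remaining entries being zero. By the Riemann--Lebesgue lemma they lie in $\mathcal V=c_0(I)$. The shift $(Na)_{i,k}=a_{i,k+1}$ has no eigenvalues on $\mathcal V$. Extend the forms $Q_j$ of Lemma \ref{lem:alg} to $\ell^1(I)$ by continuity. Lemma \ref{lem:block} says that $Q_0\not\equiv0$ and
\[
q(\xi^j\gamma_s^x)=\delta^\kappa\big(Q_j(\theta c)+O(\delta)\big),\qquad \theta_{i,k}=\beta_i(x)\overline{\beta_l(x)}\,\xi(x)^k .
\]
Truncate $c$ to $F=\{(i,k)\in I:n(i,k)\le J\}$, with $J$ large. This changes $Q_j(\theta c)$ by $O(p_{2J+2})$. The vector $\theta$ is a monomial function of $\xi(x)$ and $\beta_{l'}(x)\overline{\beta_l(x)}$, so its truncation lies in a fixed subtorus of $\T^F$ of dimension at most two. Lemma \ref{lem:alg} with $m=3$ and Lemma \ref{lem:lex} give
\[
\max_{0\le j\le2}|q(\xi^j\gamma_s^x)|\ge\delta^\kappa\big(\exp(-Cs^{2J+1})-O(p_{2J+2})-O(\delta)\big)\ge\delta^{\kappa+1}
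\]
for all $x$ and all large $s$.
\end{proof}

\subsection*{Groups with a Euclidean factor}

\begin{proposition}\label{prop:two}
If $d\ge1$, some model separates on $\{0,\xi\}$ for every $\xi\in\R^d\setminus\{0\}$.
\end{proposition}

\begin{proof}
Let $(\beta_l)_{l\ge1}$ be dense in $\wh{G_0}$, with repetitions allowed. Let the coordinates of $v,w_1,w_2,\ldots\in\R^d$ be $p_1,p_2,p_3,\dots$, in this order. Define
\[
\gamma_s(u,y)=\sum_{l\ge1}\delta^{2^l}e_{w_l-iv}(u)\,\beta_l(y).
\]
Fix $f\not\sim h$ and apply Lemma \ref{lem:block} to $W_l=\spn\{e_z\beta_l:z\in\C^d\}$. If $l=l'$, then $q(\gamma_s^x)=\delta^\kappa(q(e_{w_l-iv}\beta_l)+O(\delta))$. By (B2) the function $z\mapsto q(e_z\beta_l)$ is not identically zero, and Lemma \ref{lem:lex} gives the required bound.

Let $l<l'$. The entire functions $E_1(z)=\langle e_z\beta_l,f+h\rangle$ and $E_2(z)=\overline{\langle e_{\bar z}\beta_{l'},f-h\rangle}$ are non-zero. For $j=0,1$ we have
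\[
q(e_{j\xi}\gamma_s^x)=\delta^\kappa\big(\re(\theta b_j)+O(\delta)\big),\qquad b_j=E_1(w_l-iv+j\xi)\,E_2(w_{l'}+iv+j\xi),
\]
where $\theta\in\T$ depends on $x$ and $s$ but not on $j$. For any $\theta\in\T$,
\begin{equation}\label{eq:det}
|\im(b_1\overline{b_0})|\le(|b_0|+|b_1|)\max_{j=0,1}|\re(\theta b_j)| .
\end{equation}
By Lemma \ref{lem:lex}, it is therefore enough to show that $\im(b_1\overline{b_0})$ is not identically zero as a function of free variables $(v,w_l,w_{l'})\in\R^{3d}$.

Suppose it is, and put $\Phi_i(z)=E_i(z+\xi)/E_i(z)$. For every $\omega\in\R^d$ the meromorphic function $z\mapsto\Phi_1(z)\Phi_2(\omega-z)$ takes only real values, so it is a non-zero constant. Thus
\[
(\nabla\Phi_1/\Phi_1)(z)=(\nabla\Phi_2/\Phi_2)(\omega-z)\qquad\text{for all }\omega\in\R^d .
\]
It follows that $\nabla\Phi_2/\Phi_2$ is invariant under real translations, hence constant. So $\Phi_1$ is the exponential of an affine function.

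Choose $z_0\in\R^d$ with $E_1(z_0)\neq0$ and put $\varphi(t)=E_1(z_0+t\xi)$. This is the Fourier transform of a non-zero integrable function on $\R$ with compact support. It satisfies $|\varphi(t+1)|=e^{kt+k'}|\varphi(t)|$ for some real $k,k'$. Since $\varphi$ tends to zero at both $+\infty$ and $-\infty$, we must have $k<0$. Then $\varphi$ has Gaussian decay, so its inverse Fourier transform is real-analytic. This contradicts compactness of the support.
\end{proof}

The factor $e^{v\cdot u}$ makes the last window unbounded. On $\R^d$ two small side frequencies can take its place.

\begin{proposition}\label{prop:schwartz}
On $G=\R^d$, some model with $v=0$ separates on $\{0,\xi\}$ for every $\xi\neq0$, and its window is a Schwartz function.
\end{proposition}

\begin{proof}
Let the real coordinates of $(w,\eta,c)\in\R^d\times\R^d\times\C$ be $p_1,\dots,p_{2d+2}$, and define
\[
\gamma_s=e_w\,(1+\delta e_\eta+\delta\bar c\,e_{-\eta}).
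\]
All derivatives of $u\mapsto\gamma_{s(u)}(u)$ grow at most polynomially, so \eqref{eq:g} is a Schwartz function.

Fix $f\not\sim h$ and put $S_\eta(\omega)=B(e_{\omega+\eta},e_\omega)$. This function is real-analytic in $(\eta,\omega)\in\R^{2d}$, and it is not identically zero by (B1). With $\theta=e_\eta(x)$, expanding $q$ gives
\begin{gather*}
q(e_{j\xi}\gamma_s^x)=S_0(w+j\xi)+2\delta\re(\theta b_j)+O(\delta^2),\\
b_j=S_\eta(w+j\xi)+c\,S_\eta(w+j\xi-\eta).
\end{gather*}
If $S_0\not\equiv0$, we apply Lemma \ref{lem:lex} to $S_0$. Otherwise, by \eqref{eq:det} and Lemma \ref{lem:lex}, it suffices to show that $\im(b_1\overline{b_0})$ is not identically zero in $(w,\eta,c)$.

Suppose it is. For fixed $w$ and $\eta$, the affine functions $b_0$ and $b_1$ of $c$ are then linearly dependent, that is,
\[
S_\eta(w+\xi)\,S_\eta(w-\eta)=S_\eta(w)\,S_\eta(w+\xi-\eta).
\]
Choose $\eta'\in\R^d$ such that $S_{\xi+t\eta'}(w)$ is not identically zero in $(t,w)$. Write it as $t^kS(w)+O(t^{k+1})$, locally uniformly in $w$, with $S\not\equiv0$. Dividing the identity by $t^{2k}$ and letting $t\to0$, we get
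\[
S(w+\xi)S(w-\xi)=S(w)^2 .
\]
If $S(w)\ne0$, then $(S(w+n\xi))_{n\in\Z}$ is a non-zero geometric progression. On the other hand, $S$ is a finite sum of products of Fourier transforms of integrable functions, so it vanishes at infinity. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem A]
Proposition \ref{prop:glue} turns each separating model into a universal pair. We obtain $\#\Gamma=\nu(G)$ from Proposition \ref{prop:small} if $r=0$ or $(d,r)=(0,1)$, from Proposition \ref{prop:two} if $d,r\ge1$, and from Proposition \ref{prop:three} if $d=0$ and $r\ge2$.

When $d=0$ we have $v=0$, so the window lies in $L^1\cap\calC_0$. Suppose that $d=1$ and $G_0$ is compact. The models of Propositions \ref{prop:small} and \ref{prop:two} have $v>0$, so $|g|\le Ce^{-\sqrt\varrho}$ for $u\le0$. The reflected window $\check g(x)=g(-x)$ is universal with $-\Gamma$, which is a translate of $\Gamma$. Take a continuous function equal to $g$ for $u\le-1$ and to $\check g$ for $u\ge1$. It lies in $L^1\cap\calC_0$. On a given compact set, each of its distant translates agrees with the corresponding translate of $g$ or of $\check g$. It is therefore universal with $\Gamma$, which proves (1).

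If $d=r=0$, then (2) follows from (1). Otherwise it follows from Proposition \ref{prop:three}, applied to a non-trivial character of $\R^d$ or to a character of infinite order on $H$. Finally, (3) follows from Proposition \ref{prop:schwartz}, since $\Gamma$ may be translated.
\end{proof}

\section{Limitations on the number of frequencies}\label{sec:B}

Theorem B is the union of the three propositions below. In the first two we take $f=a+b$ and $h=a-b$, with $a$ and $b$ linearly independent. Then $f\not\sim h$, and $|V_gf|=|V_gh|$ exactly where $\re(V_ga\,\overline{V_gb})=0$.

\begin{proposition}\label{prop:one}
If $r\ge1$, no universal pair has a single frequency.
\end{proposition}

\begin{proof}
We may assume $\Gamma=\{0\}$. Let $\beta\in\wh H$ have infinite order, let $a$ be the indicator function of $[0,1]^d\times H$, and let $b=\beta a$. For $t\in H$,
\[
V_ga(x+t,0)=V_ga(x,0),\qquad V_gb(x+t,0)=\beta(t)V_gb(x,0).
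\]
Since $\beta(H)=\T$, the set $Z(a+b,a-b)$ meets every coset of $H$ in $G$. It is therefore not relatively compact.
\end{proof}

For two frequencies we need the Poincar\'e--Miranda theorem \cite{Kulpa}. It states that two continuous real functions on a closed square have a common zero if the first is non-negative on the left side and non-positive on the right, and the second is non-negative on the bottom and non-positive on the top.

\begin{proposition}
If $d=0$ and $r\ge2$, no universal pair has two frequencies.
\end{proposition}

\begin{proof}
Let $\Gamma=\{0,\xi\}$. Suppose first that $\xi|_H$ has finite order, and replace $H$ by the open subgroup $H\cap\ker\xi$. The two frequencies then give the same measurements for signals supported in $H$, and the proof of Proposition \ref{prop:one} applies.

Suppose now that $\xi|_H$ has infinite order. Choose $\beta\in\wh H$ such that $\xi|_H$ and $\beta$ are independent over $\Z$, and a sequence $x_n\to\infty$ in $G$. Put
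\[
c_n(k)=V_g(\xi^k\chi_H)(x_n,0),\qquad k\in\Z .
\]
By Bessel's inequality, $c_n\in\ell^2(\Z)$. We take $b=\beta\chi_H$ and $a=\sum_ka_k\xi^k\chi_H$, for a non-zero $(a_k)\in\ell^2(\Z)$ to be chosen. These functions are orthogonal.

Let $t\in H$, $z=\xi(t)$, $w=\overline{\beta(t)}$ and $b_{n,j}=\overline{V_gb(x_n,j\xi)}$. A change of variables shows that $x_n+t\in Z(a+b,a-b)$ if and only if
\begin{equation}\label{eq:sys}
\re\Big(b_{n,j}\,w\sum_ka_k\,c_n(k-j)\,z^k\Big)=0,\qquad j=0,1 .
\end{equation}
As $t$ runs over $H$, the pair $(z,w)$ covers $\T^2$. It is thus enough to choose $(a_k)$ so that \eqref{eq:sys} has a solution in $\T^2$ for infinitely many $n$.

If some non-zero $(a_k)\in\ell^2(\Z)$ satisfies $\sum_ka_kc_n(k)=0$ for infinitely many $n$, we are done. Indeed, $z=1$ solves the first equation for every $w$, and $w$ can be chosen to solve the second.

Assume there is no such $(a_k)$. Then $c_n\ne0$ for large $n$, and along a subsequence the unit vectors $\tilde c_n=c_n/\|c_n\|$ converge weakly to some $c$. We claim that $c\neq0$. Otherwise a further subsequence would satisfy $\sum_{n\ne n'}|\langle\tilde c_n,\tilde c_{n'}\rangle|^2<1$ and so be a Riesz sequence. Its first term would lie outside the closed span of the others, producing an $(a_k)$ of the excluded kind.

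Let $k$ be the largest index at which $|c(k)|$ is maximal. Choose $0<p<1$ with $|c(k+1)|<p|c(k)|$. For all large $n$ in the subsequence,
\[
p|c_n(k)|>|c_n(k+1)|,\qquad p|c_n(k-1)|<|c_n(k)| .
\]
Take $a_k=p$, $a_{k+1}=1$, and all other coefficients zero. The variables $\zeta=wz^k$ and $\zeta'=wz^{k+1}$ again cover $\T^2$, and \eqref{eq:sys} becomes
\[
\re(A_0\zeta+A_0'\zeta')=\re(A_1\zeta+A_1'\zeta')=0,\qquad |A_0|\ge|A_0'|,\quad |A_1'|\ge|A_1| .
\]
Rotating $\zeta$ and $\zeta'$, we may assume $A_0,A_1'\ge0$. Write $\zeta=e^{i\tau}$ and $\zeta'=e^{i\tau'}$. The Poincar\'e--Miranda theorem gives a solution with $(\tau,\tau')\in[0,\pi]^2$.
\end{proof}

\begin{proposition}
If $G=\R\times G'$ with $G'$ non-compact and $g\in L^2(G)$, then $(g,\{\xi\})$ is not universal for any $\xi\in\wh G$.
\end{proposition}

\begin{proof}
Take $0\neq f\in L^2_c(G)$ and $h=T_{(1,0)}f$, so that $f\not\sim h$. For $x'\in G'$ the function $\varphi(t)=|V_gf((t,x'),\xi)|$ lies in $\calC_0(\R)$, and $|V_gh((t,x'),\xi)|=\varphi(t-1)$. If $\varphi$ attains its maximum at $t_0$, then $\varphi(t)-\varphi(t-1)$ is non-negative at $t_0$ and non-positive at $t_0+1$. Hence $Z(f,h)$ meets every line $\R\times\{x'\}$.
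\end{proof}

\begin{example}
These obstructions arise only because the window is fixed before the positions. Suppose that an infinite uniformly discrete $\Lambda$ is given first. Choose a compact exhaustion $(K_n)$ of $G$ and continuous functions $\phi_n$, supported in $K_n$, that form a dense sequence in $L^2(G)$. Choose $x_n\in\Lambda$ with the sets $K_n-x_n$ pairwise disjoint, and let $g=\sum_n\epsilon_nT_{-x_n}\phi_n$ with $\epsilon_n>0$ small. For $f\in L^2_c(G)$ and large $n$ we have $|V_gf(x_n,0)|=\epsilon_n|\langle f,\phi_n\rangle|$. So for this particular $\Lambda$ one frequency suffices, whatever the value of $\nu(G)$.
\end{example}

Theorems A and B also determine the least number of frequencies for square integrable windows when $d=0$, when $G$ is the product of $\R$ and a compact group, and when $G=\R^d$. For the remaining groups they show that this number is two or three, without deciding which.

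\begin{question}
Does $\R^2\times\T$ have a universal pair with two frequencies and a square integrable window?
\end{question}

\end{document}
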